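# Super Ensemble Learning with the Highly-Adaptive-Lasso: The Convergence Rate by a Single Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Meta Highly-Adaptive-Lasso (M-HAL) super-learner of Wang, Zhang, Caffo, Lindquist and van der Laan combines $J$ cross-fitted estimators through a cadlag function of bounded sectional variation. Their main theorem bounds its excess risk over the oracle ensemble by $O_P(n^{-2/3}(\log n)^{d^r})$, where $d^r$ is the dimension of the meta-level data. We give an elementary proof consisting of a counting argument, a symmetrization and one orthogonal projection. It shows that: 1) the rate requires no entropy bound, chaining or peeling; 2) it holds with explicit constants and the smaller logarithmic exponent $(2d^r-1)/3$, for every distribution of the meta-level data; 3) after one short further argument, their asymptotic linearity theorem follows without its five auxiliary conditions.

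## 1 Introduction

Suppose that a function minimizing an expected loss is to be learned from $n$ independent and identically distributed observations, and that $J$ estimators of it are available. A super-learner uses cross-validation to decide how to combine them.

**Meta-HAL super-learner:** Wang et al. [1] allow the combination to be any cadlag function whose sectional variation norm is below a given bound. Their main result [1, Lemma 4.1 and Theorem 4.2] is that the fitted combination has the risk of the best one, up to $O_P(n^{-2/3}(\log n)^{d^r})$. Their inference for smooth features of the fit [1, Theorem 5.1] rests on this rate.

**Existing proofs go through entropy:** The proof in [1] follows Bibaut and van der Laan [2]. It starts from Gao's theorem on the bracketing entropy of multivariate distribution functions [3] and transfers it to functions of bounded variation. It then applies a maximal inequality proved by chaining, and localizes by peeling or iteration [4, Section 3.4]. Later treatments [5, 6] take the same entropy bound as their input. For least squares on a lattice, Fang, Guntuboyina and Sen [7] use the entropy theorem of Blei, Gao and Li [8] instead. Every proof known to us of the $n^{-2/3}$ rate in general dimension passes through such a bound.

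**A projection replaces the entropy bound:** A function of bounded sectional variation is a signed mixture of orthant indicators. On any finite set of points, all these indicators lie close to one linear subspace of small dimension, which can be written down by sorting the points. After symmetrization, the noise inside that subspace costs its dimension. The noise orthogonal to it costs a maximum over polynomially many short vectors. Balancing the two costs gives the rate.

**Origin of the ingredients:** Splitting the noise over a convex hull by a projection goes back to Bousquet, Koltchinskii and Panchenko [9]. Dalalyan, Hebiri and Lederer [10] developed this idea for the lasso and obtained $n^{-2/3}$, up to logarithms, in one dimension. Ortelli and van de Geer [11, 12] applied it on lattices and obtained slower rates, such as $n^{-5/8}$ in the plane. Van de Geer [13] used linear approximation of tensor dictionaries to bound their convex hulls' entropy under product measures. Symmetrization with a negative quadratic term is taken from Liang, Rakhlin and Sridharan [14]. The dyadic decomposition of orthants is familiar from range searching [15] and discrepancy theory [16].

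The contribution here is a subspace that makes the projection argument reach $n^{-2/3}$ for arbitrary points in every dimension, and the short complete proof that results.

**No condition on the meta-level distribution:** The entropy bound in [2, Proposition 2] is stated for distributions with a bounded Lebesgue density. Meta-level data often have no density, for instance when the library contains a regression tree. The proof below uses only the ranks of the data, so this question does not arise.

### 1.1 Organization of article

Sections 2 and 3 give the model, the estimator and the assumptions. Section 4 contains the rate theorem, Section 5 treats target features, and Section 6 works out an example. Section 7 discusses the scope of the results. Appendix A fixes notation, Appendix B proves the three lemmas behind the rate, and Appendix C proves the results of Section 5. No result of [1] is used.

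## 2 Statistical Model

Let $O_1,\dots,O_n$ be independent copies of $O\sim P_0$ in $\mathbb R^d$, and write $Pf=\int f\,dP$. Let $\mathcal Q$ be a set of functions $[0,1]^k\to[0,1]$, let $L$ be a bounded loss, and let $Q_0$ minimize $P_0L(Q)$ over $\mathcal Q$. The excess risk is $d_0(Q,Q_0)=P_0L(Q)-P_0L(Q_0)$.

### 2.1 Functions of Bounded Sectional Variation

For $u,x$ in a cube $[0,\tau]\subset\mathbb R^p$, let $\phi_u(x)=I(x\ge u)$, with the inequality read coordinatewise. The cadlag functions of finite sectional variation norm are exactly the functions

$$f=\int\phi_u\,d\mu(u),\tag{1}$$

where $\mu$ is a finite signed measure on the cube. The norm $\|f\|_v^*$ is the total variation of $\mu$ ([17]; [5, Proposition 3]). This is the representation on which HAL is built, and it may be taken as the definition.

Let $\mathcal F=\{f:\|f\|_v^*\le1\}$. This class is convex, symmetric and uniformly bounded by one. It is also closed under multiplication, because $\phi_u\phi_{u'}=\phi_{u\vee u'}$.

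### 2.2 Cross-Fitted Coordinates, Ensembles and Data Reduction

Fix $V\ge2$. Independently of the data, split the sample into $V$ folds with sizes $n_v\in\{\lfloor n/V\rfloor,\lceil n/V\rceil\}$. Let $P^1_{n,v}$ be the empirical measure of fold $v$, and $P_{n,v}$ that of its complement, the training sample. The library fitted on that training sample is $\mathbf Q_{n,v}=(\hat Q_j(P_{n,v}):j\le J)\in\mathcal Q^J$.

The family of ensembles $\mathcal Q^r$ consists of cadlag functions $q:[0,1]^J\to[0,1]$ with $\|q\|_v^*\le C^u$. As in [1], it contains the coordinate maps $x\mapsto x_j$, and $q\circ\mathbf Q_{n,v}\in\mathcal Q$ for all $q\in\mathcal Q^r$.

The loss of an ensemble depends on $O$ through a reduction $O^r_v=O^r(v,O)\in[0,\tau^r]\subset\mathbb R^{d^r}$:

$$L(q\circ\mathbf Q_{n,v})(O)=L^r(q)(v,O^r_v).$$

The map $O^r(v,\cdot)$ is determined by the $v$-th training sample. In regression, for example, $O=(X,Y)$ and $O^r_v=(\mathbf Q_{n,v}(X),Y)$.

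## 3 Meta-Level Learning with HAL

### 3.1 M-HAL-MLE and M-HAL-SL

The cross-validated risk and its population version are

$$R_n(q)=\frac1V\sum_{v}P^1_{n,v}L(q\circ\mathbf Q_{n,v}),\qquad R_{0,n}(q)=\frac1V\sum_{v}P_0L(q\circ\mathbf Q_{n,v}).$$

The M-HAL minimum loss estimator $Q^r_n$ minimizes $R_n$ over $\{q\in\mathcal Q^r:\|q\|_v^*<C_n\}$, where $C_n$ may depend on the data. The oracle ensemble $Q^r_{0,n}$ minimizes $R_{0,n}$ over $\mathcal Q^r$. As in [1], these minimizers are taken to exist and be measurable. Put

$$\mathcal E(q)=R_{0,n}(q)-R_{0,n}(Q^r_{0,n})\ge0,\qquad\mathcal E_n(q)=R_n(q)-R_n(Q^r_{0,n}).$$

The M-HAL super-learner (M-HAL-SL) $Q_n$ is the collection of fits $Q_{n,v}=Q^r_n\circ\mathbf Q_{n,v}$, and $\bar Q_n$ is their average. By definition, its excess risk satisfies

$$d_0^{\bar V}(Q_n,Q_0):=\frac1V\sum_vd_0(Q_{n,v},Q_0)=\min_{q\in\mathcal Q^r}\frac1V\sum_vd_0(q\circ\mathbf Q_{n,v},Q_0)+\mathcal E(Q^r_n).\tag{2}$$

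The last term is called $d_0^{\bar V}(Q_n,Q_{0,n})$ in [1].

### 3.2 Summary of Assumptions

In the following conditions, $B$ and $M$ are finite positive constants.

**(A1)** For all $q\in\mathcal Q^r$ and all $v$, the function $L^r(q)(v,\cdot)$ is cadlag with sectional variation norm at most $B$.

**(A2)** For all $q\in\mathcal Q^r$,
$$\frac1V\sum_vP_0\{L(q\circ\mathbf Q_{n,v})-L(Q^r_{0,n}\circ\mathbf Q_{n,v})\}^2\le M\,\mathcal E(q).$$

**(A3)** With probability tending to one, $R_n(Q^r_n)\le R_n(Q^r_{0,n})$.

Conditions (A1) and (A2) come from [1, Section 3.6]. The latter is the condition $M_2^r<\infty$ for the cross-fitted transformation, as used in the proof of [1, Lemma 4.1].

Condition (A3) holds whenever $C_n>\|Q^r_{0,n}\|_v^*$. It is not listed separately in [1], but the first display of that same proof uses it as a property of $Q^r_n$. Some such condition is necessary, since $C_n\to0$ would force $Q^r_n\to0$. Inequality (5) below also covers bounds $C_n$ for which (A3) fails.

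## 4 Convergence Rate of M-HAL-SL

For integers $m,p\ge1$, define

$$\ell=\ell(m)=\lceil\log_2(m+1)\rceil,\qquad\rho(m,p)=m^{-2/3}\ell^{(2p-1)/3},$$

and let

$$\rho_n=\frac1V\sum_v\rho(n_v,d^r)=O\big(n^{-2/3}(\log n)^{(2d^r-1)/3}\big).$$

The argument has three steps (proofs in Appendix B). The first is deterministic.

**Lemma 4.1.** *Let $x_1,\dots,x_m\in\mathbb R^p$ and $t>0$. There is a linear subspace $S\subset\mathbb R^m$ with $\dim S\le\ell^{p-1}m/t$ such that every vector $(\phi_u(x_i))_{i\le m}$ has squared Euclidean distance at most $\ell^{p-1}t$ from $S$.*

The dimension $p$ enters only through powers of $\ell$. By contrast, a grid of orthants with comparable accuracy has about $(m/t)^p$ elements. Projecting onto $S$ gives the second step.

**Lemma 4.2.** *Let $P_m$ be the empirical measure of $m$ independent draws from any distribution $P$ on $[0,\tau]\subset\mathbb R^p$. For $0<\lambda\le1$, the nonnegative random variable*

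$$Z(\lambda)=\sup_{f\in\mathcal F}\big\{|(P_m-P)f|-\lambda Pf^2\big\}$$

*satisfies $EZ(\lambda)\le4\big(\lambda^{-1}+\sqrt{3p}\big)\rho(m,p)$.*

The third step applies this bound in each fold and uses (A2) to absorb the quadratic term.

**Lemma 4.3.** *Assume (A1) and (A2), and let $K=8\{\max(B,M)+B\sqrt{3d^r}\}$. There is a random variable $\Delta_n\ge0$ with $E\Delta_n\le K\rho_n$ such that*

$$|\mathcal E_n(q)-\mathcal E(q)|\le\tfrac12\mathcal E(q)+\Delta_n\qquad\text{for all }q\in\mathcal Q^r.\tag{3}$$

**Theorem 4.4.** *Assume (A1)–(A3). Then $\mathcal E(Q^r_n)=O_P(\rho_n)$, and hence*

$$d_0^{\bar V}(Q_n,Q_0)=\min_{q\in\mathcal Q^r}\frac1V\sum_vP_0\{L(q\circ\mathbf Q_{n,v})-L(Q_0)\}+O_P\big(n^{-2/3}(\log n)^{(2d^r-1)/3}\big).\tag{4}$$

*If the inequality in (A3) holds almost surely, then $E\,\mathcal E(Q^r_n)\le2K\rho_n$. If some library member satisfies $d_0(\hat Q_j(P_{n,v}),Q_0)=O_P(n^{-2/3}(\log n)^d)$ for each $v$, then*

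$$d_0^{\bar V}(Q_n,Q_0)=O_P\big(n^{-2/3}(\log n)^{\max\{d,\,(2d^r-1)/3\}}\big).$$

**Proof.** On the event in (A3) we have $\mathcal E_n(Q^r_n)\le0$, so (3) gives $\mathcal E(Q^r_n)\le2\Delta_n$. This yields the bound in expectation. With Markov's inequality and (2), it also yields (4). For the last claim, bound the minimum in (4) by its value at $q(x)=x_j$. $\Box$

Since $(2d^r-1)/3<d^r$, this contains [1, Lemma 4.1 and Theorem 4.2]. For a convex loss, Jensen's inequality gives the same upper bounds for $d_0(\bar Q_n,Q_0)$.

Without (A3), we still have $\mathcal E_n(Q^r_n)\le\mathcal E_n(q)$ for every feasible $q$. Applying (3) on both sides shows that, for any data-dependent $C_n$,

$$\mathcal E(Q^r_n)\le3\inf_{q\in\mathcal Q^r,\ \|q\|_v^*<C_n}\mathcal E(q)+4\Delta_n.\tag{5}$$

## 5 Asymptotic Linearity of Target Features

Let $\Psi(Q)$ be a real-valued parameter with canonical gradient $D^*(Q,G)$. Let $G^r_{0,n,v}$ be the true nuisance parameter of the reduced data, expressed in the coordinates of fold $v$ [1, Section 3.4]. Write

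$$D_v(q)=D^*(q\circ\mathbf Q_{n,v},G^r_{0,n,v}),\qquad\Psi^r(q)=\frac1V\sum_v\Psi(q\circ\mathbf Q_{n,v}),$$

and define the second order remainder

$$R^r_{20}(q)=\Psi^r(q)-\Psi^r(Q^r_{0,n})+\frac1V\sum_vP_0D_v(q).$$

After enlarging $B$ and $M$ if necessary, the remaining assumptions of [1, Section 3.6] include the following, for all $q\in\mathcal Q^r$ and all $v$.

**(B1)** $D_v(q)$ is a cadlag function of $O^r_v$ with sectional variation norm at most $B$.

**(B2)** Both $|R^r_{20}(q)|$ and $V^{-1}\sum_vP_0\{D_v(q)-D_v(Q^r_{0,n})\}^2$ are at most $M\mathcal E(q)$.

**(B3)** $P_0\{D_v(Q^r_{0,n})-D_0\}^2\to0$ in probability, for a fixed function $D_0=D^*(Q_0,\tilde G_0)$.

The convergence in (B3) may be arbitrarily slow, so we need a companion to Lemma 4.2 without logarithmic factors. It comes from the same projection inequality with a different subspace (proofs in Appendix C).

**Lemma 5.1.** *There is a function $\eta_p$, depending only on $p$, such that $\eta_p(T)\to0$ as $T\to\infty$ and $\sqrt m\,EZ(T/\sqrt m)\le\eta_p(T)$ whenever $0<T\le\sqrt m$.*

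**Theorem 5.2.** *Assume (A1)–(A3), (B1) and (B2), and put $s_n=V^{-1}\sum_vP^1_{n,v}D_v(Q^r_n)$. Then*

$$\Psi^r(Q^r_n)-\Psi^r(Q^r_{0,n})=\frac1V\sum_v(P^1_{n,v}-P_0)D_v(Q^r_{0,n})-s_n+O_P(\rho_n).\tag{6}$$

*If also (B3) holds and $C_n$ is chosen so that $s_n=o_P(n^{-1/2})$, then*

$$\Psi^r(Q^r_n)-\Psi^r(Q^r_{0,n})=\frac1n\sum_{i=1}^nD^*(Q_0,\tilde G_0)(O_i)+o_P(n^{-1/2}).\tag{7}$$

This gives [1, Theorem 5.1] without its additional conditions 1–5. The intermediate expansion in [1] suppresses $s_n$. We keep it in (6) because it is only assumed to be $o_P(n^{-1/2})$.

## 6 Treatment Specific Mean Example

We check the rate assumptions in the example of [1, Section 6]. Here $O=(W,A,Y)$ with $A\in\{0,1\}$ and $Y\in[0,1]$, and $L(Q)=A(Y-Q(W))^2$. The reduced data are $(\mathbf Q_{n,v}(W),A,Y)$, so $d^r=J+2$. Suppose that $\mathcal Q^r$ is convex.

Coordinate maps have sectional variation norm one, and the norm is submultiplicative by Section 2.1. Thus $a(y-q(w))^2$ has norm at most $B=(1+C^u)^2$, which is (A1).

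Let $\delta_v=(q-Q^r_{0,n})(\mathbf Q_{n,v}(W))$. The loss difference in (A2) is at most $2A|\delta_v|$ in absolute value. First order optimality of $Q^r_{0,n}$ on a convex set gives $\mathcal E(q)\ge V^{-1}\sum_vP_0A\delta_v^2$. Hence (A2) holds with $M=4$.

Finally, $B\ge4$ because $\mathcal Q^r$ contains the coordinate maps. So if the oracle ensemble is almost surely feasible, then for every library and every $n\ge V$,

$$E\,\mathcal E(Q^r_n)\le16(1+C^u)^2\big(1+\sqrt{3J+6}\big)\rho_n.$$

## 7 Discussion

The rate proof uses two features of orthants. They are closed under intersection, which keeps squares inside $\mathcal F$ and makes a contraction inequality unnecessary. On a finite sample they are few in number and can be nearly assembled from a small common stock of blocks, which makes an entropy bound unnecessary.

The exponent $(2p-1)/3$ equals the one obtained for lattice designs in [7]. For $p\ge2$ it is smaller than the exponent $4(p-1)/3$ obtained under a density bound in [2]. We do not claim that it is optimal. Whether a particular selector $C_n$ satisfies (A3), or makes $s_n$ negligible, is a separate question that is not studied here.

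## Appendix A: Notation for the Proofs

Once points $x_1,\dots,x_m\in\mathbb R^p$ are fixed, we identify a function with its vector of values in $\mathbb R^m$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$.

**Ranks:** $r_j(i)\in\{1,\dots,m\}$ is the position of $x_i$ when the points are sorted by decreasing $j$-th coordinate, with ties broken arbitrarily.

**Rank orthants:** For $\kappa\in[0,m]^p$, the vector $\psi_\kappa$ is the indicator of $\{i:r_j(i)\le\kappa_j\text{ for all }j\}$. We have $\phi_u=\psi_\kappa$ for the integers $\kappa_j=\#\{i:x_{ij}\ge u_j\}$. In particular, there are at most $(m+1)^p\le2^{p\ell}$ distinct vectors $\phi_u$.

**Random signs:** $\epsilon$ is uniform on $\{-1,1\}^m$ and independent of the data. For $s\ge1$ and a set of at most $2^s$ vectors $z$ with $\|z\|_2\le\sigma$, we use the standard bound [18]

$$E\max_z|\langle\epsilon,z\rangle|\le\sigma\sqrt{3s}.\tag{8}$$

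Indeed, $Ee^{\theta\langle\epsilon,z\rangle}=\prod_i\cosh(\theta z_i)\le e^{\theta^2\sigma^2/2}$. By Jensen's inequality, the left side of (8) is therefore at most $\theta^{-1}\log2^{s+1}+\theta\sigma^2/2$ for every $\theta>0$. Minimize over $\theta$ and use $2(s+1)\log2\le3s$.

**A countable subclass:** $\mathcal F_0$ consists of the members of $\mathcal F$ whose measure in (1) has finitely many atoms, all with rational locations and weights, and no other mass. Rounding locations down and weights toward zero shows that every $f\in\mathcal F$ is a bounded pointwise limit of members of $\mathcal F_0$. Hence the suprema over $\mathcal F$ below are measurable.

## Appendix B: Proofs for the Convergence Rate

**Proof of Lemma 4.1:** Call $(a2^b,(a+1)2^b]$ a dyadic interval when $a\ge0$ and $0\le b<\ell$ are integers. Every rank lies in exactly $\ell$ dyadic intervals. By binary expansion, for an integer $0\le\kappa_j\le m<2^\ell$, the interval $(0,\kappa_j]$ is a disjoint union of at most $\ell$ of them.

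For each tuple $(I_1,\dots,I_{p-1})$ of dyadic intervals, list the indices $i$ with $r_j(i)\in I_j$ for all $j<p$, in increasing order of $r_p(i)$. For $p=1$ there is a single list. By the preceding paragraph:

- every index occurs in exactly $\ell^{p-1}$ lists;
- the support of each $\phi_u=\psi_\kappa$ is a disjoint union of initial segments of at most $\ell^{p-1}$ lists.

Cut each list, from its start, into blocks of $\lceil t\rceil$ indices, discarding any incomplete last block. Let $S$ be the span of the indicators of the blocks. The lists have total length $\ell^{p-1}m$, so there are at most $\ell^{p-1}m/t$ blocks.

An initial segment consists of whole blocks and fewer than $t$ further indices. Thus $\phi_u$ is an element of $S$ plus the indicator of at most $\ell^{p-1}t$ indices. $\Box$

**Proof of Lemma 4.2:**

*Symmetrization.* Since $\mathcal F=-\mathcal F$, we may replace $|(P_m-P)f|$ by $(P-P_m)f$ in the definition of $Z(\lambda)$. Given $f\in\mathcal F$, put $g=f/2-\lambda f^2/4$. By Section 2.1, $g\in\mathcal F$ and $|g|\le|f|$ pointwise. Therefore

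$$(P-P_m)f-\lambda Pf^2=2(P-P_m)g-\frac\lambda2(P+P_m)f^2\le2\Big\{(P-P_m)g-\frac\lambda4(P+P_m)g^2\Big\}.$$

Let $(X_i)$ be the sample and $(X_i')$ an independent copy. Jensen's inequality gives

$$EZ(\lambda)\le\frac2m\,E\sup_{g\in\mathcal F}\sum_{i=1}^m\Big[g(X_i')-g(X_i)-\frac\lambda4\big\{g(X_i')^2+g(X_i)^2\big\}\Big].$$

Exchanging $X_i$ and $X_i'$ preserves the joint law and the quadratic term, and changes the sign of $g(X_i')-g(X_i)$. We may thus multiply this difference by $\epsilon_i$. Taking separate suprema for the two samples then yields

$$EZ(\lambda)\le\frac4m\,E\sup_{g\in\mathcal F}\Big\{\langle\epsilon,g\rangle-\frac\lambda4\|g\|_2^2\Big\},\tag{9}$$

where $g$ is evaluated at $X_1,\dots,X_m$.

*Projection.* Fix the sample. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto a subspace $S\subset\mathbb R^m$ and its complement. For $g\in\mathcal F$ with measure $\mu$ as in (1),

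$$\begin{aligned}
\langle\epsilon,g\rangle-\frac\lambda4\|g\|_2^2
&=\Big\{\langle\Pi\epsilon,g\rangle-\frac\lambda4\|g\|_2^2\Big\}+\int\langle\epsilon,\Pi^\perp\phi_u\rangle\,d\mu(u)\\
&\le\frac{\|\Pi\epsilon\|_2^2}\lambda+\max_u|\langle\epsilon,\Pi^\perp\phi_u\rangle|.
\end{aligned}$$

Here we completed the square and used that $\mu$ has total variation at most one. The last line does not involve $g$, and $E_\epsilon\|\Pi\epsilon\|_2^2=\operatorname{tr}\Pi=\dim S$. Hence

$$E_\epsilon\sup_{g\in\mathcal F}\Big\{\langle\epsilon,g\rangle-\frac\lambda4\|g\|_2^2\Big\}\le\frac{\dim S}\lambda+E_\epsilon\max_u|\langle\epsilon,\Pi^\perp\phi_u\rangle|.\tag{10}$$

Take $S$ from Lemma 4.1. The maximum is then over at most $2^{p\ell}$ vectors of squared length at most $\ell^{p-1}t$. By (8), the right side of (10) is at most

$$\frac{\ell^{p-1}m}{\lambda t}+\sqrt{3p\,\ell^pt}.$$

For $t=m^{2/3}\ell^{(p-2)/3}$, this equals $(\lambda^{-1}+\sqrt{3p})\,m\,\rho(m,p)$. The bound holds for every sample, so (9) finishes the proof. $\Box$

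**Proof of Lemma 4.3:** Given the $v$-th training sample, the reduced observations in fold $v$ are independent and identically distributed. Let $Z_{n,v}(\lambda)$ be the variable of Lemma 4.2 for these observations and their conditional law. The bound of that lemma does not depend on the law, so it also holds unconditionally.

By scaling, every function $f$ of $O^r_v$ with $\|f\|_v^*\le2B$ satisfies

$$|(P^1_{n,v}-P_0)f|\le\frac\lambda{2B}P_0f^2+2BZ_{n,v}(\lambda).\tag{11}$$

This holds for all such $f$ simultaneously, so $f$ may depend on the whole sample. By (A1), we may take $f=\{L^r(q)-L^r(Q^r_{0,n})\}(v,\cdot)$. Averaging over $v$ and using (A2) gives

$$|\mathcal E_n(q)-\mathcal E(q)|\le\frac{\lambda M}{2B}\mathcal E(q)+\Delta_n,\qquad\Delta_n=\frac{2B}V\sum_vZ_{n,v}(\lambda).$$

Choose $\lambda=\min(1,B/M)$. Then (3) holds, and $E\Delta_n\le8B(\lambda^{-1}+\sqrt{3d^r})\rho_n=K\rho_n$. $\Box$

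This completes the proof of the rate theorem.

## Appendix C: Proofs for Asymptotic Linearity

**Proof of Lemma 5.1:** We bound the last term of (10) by the usual dyadic chaining over orthants. Fix the sample and an integer $a\ge0$. For an integer vector $\kappa\in[0,m]^p$, obtain $\kappa^{(b)}$ by rounding each coordinate up to a multiple of $m2^{-b}$.

Let $S$ be the span of the vectors $\psi_{\kappa^{(a)}}$. At most $2^{ap}$ of these are nonzero. Since $\psi_{\kappa^{(b)}}=\psi_\kappa$ once $2^b\ge m$,

$$\Pi^\perp\psi_\kappa=\sum_{b\ge a}\Pi^\perp\big(\psi_{\kappa^{(b+1)}}-\psi_{\kappa^{(b)}}\big).$$

The $b$-th difference is determined by $\kappa^{(b+1)}$, so it takes at most $2^{(b+2)p}$ values. Its entries lie in $\{0,-1\}$, and the $i$-th vanishes unless $\kappa_j<r_j(i)<\kappa_j+m2^{-b}$ for some $j$. Its squared length is therefore at most $pm2^{-b}$, and $\Pi^\perp$ does not increase lengths.

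Apply (8) to each summand, and then (9) and (10) with $\lambda=T/\sqrt m$:

$$\sqrt m\,EZ(T/\sqrt m)\le\frac{4\cdot2^{ap}}T+4p\sum_{b\ge a}\sqrt{3(b+2)2^{-b}}.$$

Let $\eta_p(T)$ be the infimum of the right side over $a$. The series converges, so $\eta_p(T)\to0$ as $T\to\infty$. $\Box$

**Proof of Theorem 5.2:** The definitions of $R^r_{20}$ and $s_n$ give

$$\Psi^r(Q^r_n)-\Psi^r(Q^r_{0,n})=\frac1V\sum_v(P^1_{n,v}-P_0)D_v(Q^r_n)-s_n+R^r_{20}(Q^r_n).$$

By (B1), we may apply (11) to $f=D_v(Q^r_n)-D_v(Q^r_{0,n})$, with $\lambda=\min(1,B/M)$. By (B2), the error in (6) is then at most $(M+\frac12)\mathcal E(Q^r_n)+\Delta_n$ in absolute value. This is $O_P(\rho_n)$, which proves (6).

To prove (7), we first show that, for each $v$,

$$(P^1_{n,v}-P_0)\{D_v(Q^r_{0,n})-D_0\}=o_P(n^{-1/2}).\tag{12}$$

The function $D_v(Q^r_{0,n})$ depends on all folds, so we compare it with one that does not depend on fold $v$. Conditions (B1) and (B3) imply $D_0\in L^2(P_0)$. View the members of the countable class $B\mathcal F_0$ as functions of $O^r_v$. Let $h_v$ be the first, in a fixed enumeration, whose $L^2(P_0)$-distance from $D_0$ is within $1/n$ of the infimum over $B\mathcal F$. Then $h_v$ depends only on the $v$-th training sample, and (B1) and (B3) give

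$$\|h_v-D_0\|_{P_0}\le\|D_v(Q^r_{0,n})-D_0\|_{P_0}+1/n=o_P(1).$$

Chebyshev's inequality, conditional on that training sample, shows that $(P^1_{n,v}-P_0)(h_v-D_0)=o_P(n^{-1/2})$.

The remaining function $f=D_v(Q^r_{0,n})-h_v$ has $\|f\|_v^*\le2B$ and $P_0f^2=o_P(1)$. For fixed $T$ and large $n$, inequality (11) gives

$$\sqrt{n_v}\,|(P^1_{n,v}-P_0)f|\le\frac T{2B}P_0f^2+2B\sqrt{n_v}\,Z_{n,v}(T/\sqrt{n_v}).$$

The first term is $o_P(1)$, and the second has mean at most $2B\eta_{d^r}(T)$. Letting $n\to\infty$ and then $T\to\infty$ proves (12).

Finally, (B2) at $q=Q^r_{0,n}$ gives $V^{-1}\sum_vP_0D_v(Q^r_{0,n})=0$, so (B3) forces $P_0D_0=0$. Since $|1/V-n_v/n|\le1/n$, we also have

$$\frac1V\sum_vP^1_{n,v}D_0=\frac1n\sum_{i=1}^nD_0(O_i)+O_P(1/n).$$

Substituting these facts and (12) into (6), and using $\rho_n=o(n^{-1/2})$, gives (7). $\Box$
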